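# Worst-Case Integrality Gaps of Linear-Size Formulations for Combined-Cycle Units

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan, Pan, and Guan strengthened the edge-based model of a combined-cycle unit with a number of inequalities that is linear in the number $T$ of periods. We study how far any strengthening of linear size can go, allowing arbitrary additional variables. Strength is measured by the worst ratio of the linear programming bound to the integer optimum over nonnegative rewards on the arc variables.

First, suppose that the unit has $n$ turbines with a common min-up/-down time, and that ramping excludes no commitment. When the minimum time is at least $4n$ periods, the ratio of their formulation is $\Theta(n)$. For $n\ge4$, minimum times of at least $n$ periods, and small $\varepsilon$, we show that ratio $1+\varepsilon$ takes $2^{\Theta(n/\varepsilon)}$ inequalities per period, in the worst case over minimum times and horizons.

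Second, we construct units with two combustion turbines, one steam turbine, and binding ramping limits for which every relaxation with $o(T^{3/2})$ inequalities has ratio at least $5/4-o(1)$. For these units, the worst relative gap of such a relaxation over nonnegative arc costs tends to 100%.

*Key words:* OR in Energy, Combined-Cycle Units, Unit Commitment, Integrality Gap, Extended Formulations.

## 1 Introduction

A combined-cycle unit couples several combustion turbines (CTs) with a steam turbine (ST). Its output and ramping limits depend on its configuration, that is, on the set of online turbines. Its min-up/-down times, however, belong to the individual turbines. System operators schedule these units by mixed-integer linear programming (MILP), so they need formulations that are small and have a tight linear programming (LP) relaxation. The tension between these two goals is reviewed in [7].

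For a traditional thermal unit, much is known. In [18], the min-up/-down time polytope is described with $O(T)$ inequalities, and in [12], exact formulations of polynomial size are given in the presence of ramping. For combined-cycle units, a tight configuration-based formulation is developed in [16]. Restrictions on individual turbines are captured by the edge-based model in [8] and by the hybrid model in [6]. In [9], Fan, Pan, and Guan add tighter min-up/-down time constraints and two-period ramping inequalities to the edge-based model. Their strengthened edge-based formulation (SEBF) has $O(T)$ inequalities for a fixed transition graph, and its integrality gap is below 0.05% on their test systems. They recommend it in particular for fine time grids.

These studies do not bound the gap of SEBF in the worst case, nor do they say what another formulation of similar size could achieve. One can enforce the minimum times exactly by a flow through an automaton that stores every turbine's clock (see [4] for formulations of this kind). However, the size per period then grows as the grid is refined. We therefore ask what is possible with a size per period that does not depend on the grid. Our contributions are as follows.

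1. For fast-ramping units with $n$ turbines and a common minimum time of at least $4n$ periods, the worst-case ratio of SEBF lies between $(n-1)/2$ and $4(n+1)$.

2. For fast-ramping units with a common minimum time of at least $n$ periods, we give a formulation with ratio $1+\varepsilon$ and $2^{O(n/\varepsilon)}T$ inequalities. For $n\ge4$ and small $\varepsilon$, we prove that the exponent is optimal up to an absolute constant, in the worst case over grids and horizons.

3. When ramping limits can bind, no such trade-off exists. For a family of units with two CTs and one ST, any fixed ratio below $5/4$ requires $\Omega(T^{3/2})$ inequalities. So does any fixed guarantee below 100% on the relative gap used in [9], taken over nonnegative arc costs.

To our knowledge, these are the first lower bounds on the size of approximate formulations for combined-cycle units. They need no complexity assumption. They use the factorization method of [19] and its approximate version in [3]. The matrix bound behind them is a three-variable case of the approach developed for constraint satisfaction problems in [5, 11, 13, 14]; see [17] for recent progress. We prove it in full because we need its exact exponent. The main new step is to make a single generating unit express that matrix with little total reward.

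Section 2 describes the model and the measure of strength. Section 3 treats the min-up/-down time constraints and then the ramping constraints. Section 4 concludes, and Appendix A proves the matrix bound.

## 2 The Edge-Based Formulation and Its Relaxations

The unit has CTs $1,\dots,n-1$ and an ST numbered $n$, where $n\ge3$. The ST cannot run alone, so the set $\mathcal C$ of configurations consists of all subsets of $\{1,\dots,n\}$ except $\{n\}$. The arc set $\mathcal A\subseteq\mathcal C\times\mathcal C$ contains all self-loops and all transitions that switch exactly one turbine. It may contain other transitions as well. We let $\mathcal A_i^{\rm su}$, $\mathcal A_i^{\rm sd}$, $\mathcal A_i^{\rm on}$, and $\mathcal A_i^{\rm off}$ be the sets of arcs on which turbine $i$ starts up, shuts down, stays online, and stays offline.

The variable $z_t^a$ indicates that arc $a$ is used in period $t\in\{1,\dots,T\}$, and we write $z_t(B)=\sum_{a\in B}z_t^a$. With min-up and min-down times $T^i_{\rm mu}$ and $T^i_{\rm md}$, the commitment constraints of SEBF [9, (5), (6), (17), (32)] read

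$$z\ge0,\qquad z_t(\mathcal A)=1,\qquad \sum_{a\text{ with head }c}z_t^a=\sum_{a\text{ with tail }c}z_{t+1}^a\quad(c\in\mathcal C,\ t<T),\tag{1}$$

$$\sum_{\kappa=1}^{T^i_{\rm mu}-1}z_{t-\kappa}(\mathcal A_i^{\rm su})\le z_t(\mathcal A_i^{\rm on})\qquad(T^i_{\rm mu}\le t\le T),\tag{2}$$

$$\sum_{\kappa=1}^{T^i_{\rm md}-1}z_{t-\kappa}(\mathcal A_i^{\rm sd})\le z_t(\mathcal A_i^{\rm off})\qquad(T^i_{\rm md}\le t\le T).\tag{3}$$

A binary solution of (1) is a walk $c_0,\dots,c_T$ that uses the arc $a_t=(c_{t-1},c_t)$ in period $t$. We call the walk a *schedule* if two conditions hold. First, consecutive switches of each turbine are separated by at least the applicable minimum time. Second, there are outputs $p_1,\dots,p_T$ with

$$\underline P_{c_t}\le p_t\le\bar P_{c_t}\quad(t\ge1),\qquad -\mathrm{RD}^{a_t}\le p_t-p_{t-1}\le \mathrm{RU}^{a_t}\quad(t\ge2).\tag{4}$$

The set $\mathcal Z$ of arc vectors of schedules is the projection onto $z$ of the feasible set in [9]. Besides (1)–(3), SEBF has valid capacity and ramping constraints, each involving at most two consecutive periods. It also has cost constraints, which do not restrict $z$.

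A *relaxation of size $s$* is a system of $s$ linear inequalities and any number of linear equations, in $z$ and any additional variables, whose projection $\mathcal R$ onto $z$ contains $\mathcal Z$. In the spirit of [10], its *ratio* is the least $\rho$ such that

$$\max_{z\in\mathcal R}\ r\cdot z\ \le\ \rho\,\max_{z\in\mathcal Z}\ r\cdot z\qquad\text{for all rewards } r\ge0.$$

For minimizing a nonnegative cost on $z$, we use the *relative gap* $(\mathrm C_{\rm MILP}-\mathrm C_{\rm LP})/\mathrm C_{\rm MILP}$, as in [9].

The unit is *fast-ramping* if $-\mathrm{RD}^a\le\underline P_{c'}-\underline P_c\le\mathrm{RU}^a$ for every arc $a=(c,c')$. In that case every walk satisfies (4) at minimum output. A *uniform instance* is a fast-ramping unit whose minimum times all equal some $h\ge n$, together with a horizon $T\ge h$. We define

$$S_n(\varepsilon)=\sup\ \frac{\text{least size of a relaxation with ratio at most }1+\varepsilon}{T},$$

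where the supremum is over all uniform instances with $n$ turbines.

**Remark 1.** A relaxation may depend on all the physical data, but it is chosen before the objective, as SEBF is. Our lower bounds therefore do not restrict cuts that a solver separates for one particular objective.

Both size lower bounds use the following lemma. Let $X=\{0,\dots,m-1\}^3$. A *coloring* $y$ consists of three maps $y_1,y_2,y_3:\{0,\dots,m-1\}\to\{-1,1\}$. For $x\in X$, let $f(x,y)$ be the number of pairs $i<j$ with $y_i(x_i)=y_j(x_j)$. Since there are only two colors, $f(x,y)\in\{1,3\}$.

**Lemma 1.** *Let $0<\delta\le1$, and consider a relaxation of size $s$. Suppose that there are schedules $z^x$ for $x\in X$, and affine functions $\ell_y$ that are nonnegative on $\mathcal R$, such that $\ell_y(z^x)=f(x,y)-\delta$ for all $x$ and all colorings $y$. Then*

$$s+1\ge\delta^7m^3/96^4.$$

The proof is given in Appendix A.

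## 3 Limits of Strengthened Formulations

### 3.1 Min-up/-down Time Constraints

In this subsection, we bound the ratio of SEBF, construct tighter formulations, and prove that their size is of the right exponential order. A schedule on an interval of periods means a schedule for that interval taken as the whole horizon.

**Lemma 2.** *In a uniform instance, schedules on intervals that are separated by at least $3h$ periods extend to one schedule on the whole horizon.*

*Proof.* Use self-loops before the first interval and after the last one. To pass from $c$ to $c'$ between two intervals, first wait for $h$ periods. Then make the necessary switches one at a time, in this order: shut down the ST, start up CTs, shut down CTs, and start up the ST. This takes at most $n\le h$ periods, switches each turbine at most once, and never visits $\{n\}$. Wait for the remaining periods, of which there are at least $h$. □

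#### 3.1.1 The Strengthened Edge-Based Formulation

**Proposition 1.** *On every uniform instance, SEBF has ratio at most $4(n+1)$. If $h\ge4n$, its ratio is at least $(n-1)/2$, even after adding all valid inequalities in the arc and output variables of two consecutive periods.*

Constraints (2) and (3) limit the switches of a turbine only on average. A walk that switches too quickly can therefore be mixed with one that never switches.

*Proof.* First, we prove the upper bound. Adding (2) and (3) and using $z_t(\mathcal A)=1$ gives

$$\sum_{\tau=t-h+1}^{t}z_\tau(\mathcal A_i^{\rm su}\cup\mathcal A_i^{\rm sd})\le1\qquad(h\le t\le T).\tag{5}$$

Divide the horizon into blocks of $h$ periods, the last possibly shorter. Let $\mathrm{OPT}_B$ be the best reward of a schedule on block $B$. By (1), $z$ is the mean of a random walk. By (5), the expected number of non-loop arcs of this walk in $B$ is at most $n$.

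Cut the walk on $B$ just before each non-loop arc. Every piece extends by self-loops to a schedule on $B$, so it earns at most $\mathrm{OPT}_B$. Hence $r\cdot z\le(n+1)\sum_B\mathrm{OPT}_B$. Applying Lemma 2 to every fourth block, with the best of the four shifts, gives a schedule that earns at least $\frac14\sum_B\mathrm{OPT}_B$.

Next, let $h\ge4n$, and average two walks run at minimum output. The first begins at $\emptyset$, starts up CT $i$ in period $4i-3$, and shuts it down in period $4i-1$, for $i=1,\dots,n-1$. The second stays at $\{1,\dots,n-1\}$.

For each CT and each $t\ge h$, the right-hand sides of (2) and (3) equal $1/2$, and the left-hand sides are at most $1/2$. The ST never switches. On any two consecutive periods, each walk has at most one switch and thus agrees with a schedule. So the average also satisfies every valid two-period inequality.

Give reward 1 to the arc $(\emptyset,\{i\})$ in period $4i-3$, for each CT $i$. The average earns $(n-1)/2$. A schedule earns at most 1, because a CT that starts up stays online through all later rewarded periods. □

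#### 3.1.2 Tighter Formulations of Linear Size

**Proposition 2.** *Suppose that the unit is fast-ramping, that all its minimum times are positive multiples of $h$, and that $T\le wh$ for an integer $w$. Then there is a relaxation with $\mathcal R=\operatorname{conv}(\mathcal Z)$ and size at most $h(|\mathcal C||\mathcal A|)^w$.*

The idea is to fold the horizon into $w$ rows of length $h$ and to scan all rows together. No clock then has to be stored.

*Proof.* Schedules extend by self-loops, so we may assume that $T=wh$. Consider a switch of a turbine in period $t$, and let $M$ be the minimum time of the status that it leaves. We say that the switch *passes* if the turbine's status at time $t-1$ equals its status at each of the times $\max\{t-jh,0\}$, $1\le j\le M/h$.

In a schedule, every switch passes. Conversely, take a walk that violates a minimum time. Let $t$ be the earliest period in which a turbine switches too soon, and let $t'$ be the period of its previous switch, so that $t-M<t'<t$. The switch in period $t'$ was not too soon. Hence, at the times $\max\{t'-h,0\},\dots,t'-1$, the turbine has the status opposite to its status at time $t-1$. The least $j$ with $t-jh<t'$ satisfies $1\le j\le M/h$ and $t-jh\ge t'-h$. So the switch in period $t$ does not pass.

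Now build a network with nodes $(e,\tau,u)$, where $e,u\in\mathcal C^w$ and $0\le\tau\le h$. Here $e_j$ stands for $c_{jh}$ and $u_j$ for $c_{jh+\tau}$, for $j=0,\dots,w-1$. A link in layer $\tau\ge1$ specifies $e$ and the $w$ arcs used in the periods $jh+\tau$. It joins $(e,\tau-1,\text{their tails})$ to $(e,\tau,\text{their heads})$.

Whether the switches on these arcs pass is determined by the arcs themselves and by $e_0$. We keep the link only if all of them pass. In layer 1, we keep only links that leave a node $(e,0,e)$. In layer $h$, we keep only links that enter a node with $u_j=e_{j+1}$ for all $j<w-1$.

Paths through all layers correspond exactly to schedules, and $z$ is a linear function of the path's incidence vector. The unit flows form the convex hull of these paths. Their description needs only equations and one nonnegativity constraint for each of at most $h|\mathcal C|^w|\mathcal A|^w$ links. □

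**Proposition 3.** *For every uniform instance and every integer $k\ge1$, there is a relaxation with ratio at most $1+1/k$ and size at most $(|\mathcal C||\mathcal A|)^{3k}\,T\le2^{9nk}\,T$.*

We combine Proposition 2 with the shifting technique of [2].

*Proof.* Divide the horizon into blocks of $3h$ periods, the last possibly shorter. If there are at most $k$ blocks, apply Proposition 2 directly. Otherwise, impose the formulation of Proposition 2, with $w=3k$, on every run of $k$ consecutive blocks. There are at most $\lceil T/(3h)\rceil\le T/h$ runs, which gives the stated size.

Let $z$ be feasible and $r\ge0$. For some residue modulo $k+1$, the blocks with that residue carry at most $r\cdot z/(k+1)$ of the reward. Delete them. Each remaining interval has at most $k$ blocks, so some schedule on it earns at least as much as $z$ does there. By Lemma 2, these schedules extend to one that earns at least $\frac{k}{k+1}\,r\cdot z$. □

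#### 3.1.3 A Matching Lower Bound

**Proposition 4.** *There is an absolute constant $\lambda>0$ with the following property. For all integers $n\ge4$ and $w\ge1$, and every arc set allowed in Section 2, there is a uniform instance on which every relaxation with ratio at most $1+1/(180w)$ has size $s$ satisfying*

$$s+1\ \ge\ \lambda\,\frac{e^{(n-3)w/8}}{w}\,T.$$

Three CTs store a point $x\in X$ in the timing of their switches. Minimum times stop these timings from moving earlier, but not from moving later, and a direct penalty for delay would take too much total reward. Instead, the other turbines spell out $x$ twice, first forward and then backward. The two spellings bound the timings from both sides, with total reward only $O(w)$.

*Proof.* **The instance.** Let $q=n-3$, and call turbines $4,\dots,n$ the *signal turbines*. Their statuses form a word in $\{0,1\}^q$. Choose a maximal set of words with pairwise Hamming distance at least $q/4$, as in the Gilbert–Varshamov bound. By Hoeffding's inequality, at most $2^qe^{-q/8}$ words lie within distance $q/4$ of a given word. So the set has $b\ge e^{q/8}$ elements, and in particular $b\ge2$. These *codewords* represent the digits $0,\dots,b-1$.

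Take any fast-ramping unit, and put

$$m=b^w,\qquad h=q+3m^2,\qquad T=3(6w+1)h.$$

Then $h\ge n$. Since $m^2\ge e^{q/4}\ge q/2$, we also have $T\le105\,wm^2$.

The horizon consists of $6w+1$ *stages*, each made of three *rounds* of $h$ periods. A round begins with $q$ periods reserved for the signal turbines. These are followed by three *windows* of $m^2$ periods, belonging to CTs 1, 2, and 3 in this order. We number the periods of a window by *positions* $0,\dots,m^2-1$.

**The encoding.** For $x\in X$, let $\bar x_i=m-1-x_i$ and

$$v_1(x)=mx_1+x_2,\qquad v_2(x)=m\bar x_1+x_3,\qquad v_3(x)=m\bar x_2+\bar x_3.$$

Thus a position of CT 1, 2, or 3 names a pair $(x_1,x_2)$, $(x_1,x_3)$, or $(x_2,x_3)$, respectively. Moreover,

$$v_i(x)\le v_i(x')\ \text{ for } i=1,2,3\quad\Longrightarrow\quad x=x'.\tag{6}$$

Indeed, $v_1$ and $v_2$ force $x_1=x_1'$. Then $v_1$ and $v_3$ force $x_2=x_2'$, and finally $v_2$ and $v_3$ force $x_3=x_3'$.

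We write all numbers in base $b$, with the most significant digit first. Let $\xi_1,\dots,\xi_{3w}$ be the digits of $x_1,x_2,x_3$ in this order. For $l=1,\dots,2w$, the $l$-th digit of $v_i(x)$ equals $\pi_{il}(\xi_{j(i,l)})$, where $\pi_{il}$ is the identity or the map $d\mapsto b-1-d$, and $j(i,1)<\dots<j(i,2w)$. Neither $\pi_{il}$ nor $j(i,l)$ depends on $x$. Every index in $\{1,\dots,3w\}$ occurs as some $j(i,l)$.

**The rewards.** For a coloring $y$, define $r^y$ by two rules.

* In each stage, and for $k=1,\dots,q$, a start-up of turbine $3+k$ in the $k$-th period of the first or second round earns $4/q$.
* In each round, an arc that switches CT $i\in\{1,2,3\}$ at a position $v$ of its window earns 1, subject to the following tests.

The tests apply only in the first round of a stage.

* *Digit test.* In stages $j(i,l)$ and $6w+2-j(i,l)$, the signal word at the head of the arc must be the codeword of a digit $d$, and the $l$-th digit of $v$ must be $\pi_{il}(d)$.
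* *Color test.* In stage $3w+1$, the two values named by $v$ must have different colors under $y$.

All other rewards are zero. A CT switches at most once in a window. Two start-ups of a turbine are at least $2h$ periods apart, so a signal turbine is rewarded at most once per stage. The total available reward is therefore $N=13(6w+1)$.

**Schedules with reward $N-f(x,y)$.** Given $x$, start from the configuration $\{2\}$ and switch CT $i$ at position $v_i(x)$ in every round. The online subset of $\{1,2,3\}$ cycles through $\{2\},\{1,2\},\{1\},\{1,3\},\{3\},\{2,3\}$, so the ST never runs alone.

For $j\le3w$, assign the codeword of $\xi_j$ to stages $j$ and $6w+2-j$. Assign any codeword to stage $3w+1$. In each stage, turbine $3+k$ starts up in the $k$-th period of the first round if bit $k$ of the codeword is 1. Otherwise, it starts up in the $k$-th period of the second round. It shuts down in the $k$-th period of the third round.

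This walk respects all minimum times and switches at most one turbine per period. It is thus a schedule $z^x$, and it does not depend on $y$. It can fail only the color tests, so

$$r^y\cdot z^x=N-f(x,y).\tag{7}$$

**No schedule earns more than $N-1$.** Suppose that one does. Then it collects every reward of CTs 1, 2, and 3, and it misses fewer than $q/4$ signal rewards.

A signal turbine that is rewarded in a stage has constant status over the three windows of that stage's first round. This follows from its min-up time if it starts in the first round, and from its min-down time if it starts in the second. The codewords read by the digit tests of one stage thus differ in fewer than $q/4$ places, so they are equal.

For $j\le3w$, let $\xi_j$ be the digit read in stage $j$, and let $\xi'_j$ be the digit read in stage $6w+2-j$. These digits define points $x,x'\in X$.

CT $i$ switches in its window in every round, and its switches are at least $h$ periods apart. Its positions are therefore nondecreasing. Let $v_i^*$ be its position in the color test, and let $u_l$ be its position in the digit test of stage $j(i,l)$.

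We claim that the first $l$ digits of $u_l$, read as a number, are at least the first $l$ digits of $v_i(x)$. This follows by induction, because $u_l\ge u_{l-1}$ and the $l$-th digits of $u_l$ and $v_i(x)$ agree. Hence $v_i^*\ge u_{2w}\ge v_i(x)$. The same induction, run backward from the last stage with the inequalities reversed, gives $v_i^*\le v_i(x')$.

By (6), $x=x'$, and so $v_i^*=v_i(x)$ for all $i$. The three color tests now give $f(x,y)=0$, which is impossible.

**The size bound.** Since $N-1\le90w$, a relaxation with ratio at most $1+1/(180w)$ satisfies $r^y\cdot z\le N-\frac12$ on $\mathcal R$. By (7), Lemma 1 applies to $\ell_y(z)=N-\frac12-r^y\cdot z$ with $\delta=\frac12$. It gives $s+1\ge2^{-7}96^{-4}m^3$. The result follows from $T\le105\,wm^2$ and $m\ge e^{qw/8}$. □

**Corollary 1.** *There is an absolute constant $\varepsilon_0>0$ such that $\log S_n(\varepsilon)=\Theta(n/\varepsilon)$, with absolute implied constants, for all $n\ge4$ and $0<\varepsilon\le\varepsilon_0$.*

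*Proof.* Take $k=\lceil1/\varepsilon\rceil$ in Proposition 3 and $w=\lfloor1/(180\varepsilon)\rfloor$ in Proposition 4, and use $n-3\ge n/4$. □

### 3.2 Ramping Rate Constraints

In this subsection, we show that with binding ramping limits, no fixed number of inequalities per period brings the ratio close to 1. Let $n\ge3$ and $m\ge2$, and take any arc set allowed in Section 2. Put

$$h=4m^2,\qquad T=7h+2,\qquad(\alpha,\beta,\gamma)=(2m-1,\,2m,\,2m+1),$$

$$H=\alpha h+\beta(2h-1)+\gamma(3h+1).$$

The unit has the following data.

* The minimum times are $T^1_{\rm mu}=5h$ and $T^2_{\rm md}=3h$. All others equal $h$.
* The maximum output of configuration $c$ is $|c|H$. Its minimum output is $0$ if $c=\emptyset$, is $H$ if $c$ contains the ST, and is $1$ otherwise.
* The ramping limits are $\mathrm{RU}^a=\mathrm{RD}^a=\gamma+\alpha\,\mathbf 1[a\in\mathcal A_1^{\rm off}]+\beta\,\mathbf 1[a\in\mathcal A_2^{\rm on}]$.

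If $h$ periods make one hour, increasing $m$ refines the grid on a horizon of about seven hours. The minimum times stay at one, three, and five hours. The ramping rates, as fractions of $H$ per hour, tend to $1/6$, $1/3$, and $1/2$.

**Proposition 5.** *Let $0<\delta\le1$. For the unit above, every relaxation whose size satisfies*

$$s+1<96^{-4}\,\delta^7\,(T/29)^{3/2}$$

*has ratio greater than $(5-\delta)/4$. It also has relative gap greater than $1-\delta$ for some cost vector on $z$ with entries in $\{0,1\}$.*

The unit has just enough ramping capability to rise from zero to $H$ and to return. The times of three switches determine how this capability is divided between the rise and the fall. Feasibility therefore forces a linear equation on these times. We encode a triangle in that equation, in the spirit of the reductions from clique problems to $k$-SUM in [1].

*Proof.* For $i=1,2,3$, let *window $i$* consist of the periods $t_i=ih+2+v_i$ with $|v_i|<h/2$. Let *event* 1, 2, and 3 be a start-up of CT 1, a shut-down of CT 2, and a start-up of the ST, respectively.

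**The equation.** Consider a schedule with $c_1=c_T=\emptyset$ in which event $i$ occurs in period $t_i$ of window $i$, for each $i$. Put $\Lambda=\alpha v_1+\beta v_2+\gamma v_3$. We have

$$t_1<t_2<t_3<t_3+h<t_2+3h<t_1+5h<T.$$

By the minimum times, no arc of $\mathcal A_1^{\rm off}$ is used in periods $t_1,\dots,t_1+5h$. Likewise, no arc of $\mathcal A_2^{\rm on}$ is used in periods $t_2,\dots,t_2+3h$. Nor is one used in period 2 or $T$, since $c_1=c_T=\emptyset$. The ST is online at times $t_3$ and $t_3+h-1$, while $p_1=p_T=0$.

Summing (4) over periods $2,\dots,t_3$, and then over periods $t_3+h,\dots,T$, gives

$$H\le p_{t_3}\le\alpha(h+v_1)+\beta(2h-1+v_2)+\gamma(3h+1+v_3)=H+\Lambda,\tag{8}$$

$$H\le p_{t_3+h-1}\le\alpha(h-v_1)+\beta(2h-1-v_2)+\gamma(3h+1-v_3)=H-\Lambda.\tag{9}$$

Hence $\Lambda=0$.

Conversely, suppose that $\Lambda=0$. Consider the walk

$$\emptyset\to\{2\}\to\{1,2\}\to\{1\}\to\{1,n\}\to\{1\}\to\{1,2\}\to\{2\}\to\emptyset\tag{10}$$

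with switches in periods $2,\ t_1,\ t_2,\ t_3,\ t_3+h,\ t_2+3h,\ t_1+5h,\ T$. It respects all minimum times, and its ramping limits sum to exactly $H$ over each of the two ranges above. Let the output rise at the full rate until time $t_3$, stay at $H$ until time $t_3+h-1$, and then fall at the full rate. This satisfies (4), so the walk is a schedule.

**The encoding.** For $x,x'\in X$, let

$$v_1=\beta x_1-\gamma x_3',\qquad v_2=\gamma x_2-\alpha x_1',\qquad v_3=\alpha x_3-\beta x_2'.\tag{11}$$

Then $|v_i|\le(2m+1)(m-1)<h/2$. The numbers $\alpha,\beta,\gamma$ are pairwise coprime and at least $m$, so each $v_i$ determines the two values from which it is formed. Moreover,

$$\Lambda=\alpha\beta(x_1-x_1')+\beta\gamma(x_2-x_2')+\alpha\gamma(x_3-x_3').$$

Reducing modulo $\gamma$, $\alpha$, and $\beta$ shows that $\Lambda=0$ if and only if $x=x'$. Let $z^x$ be the schedule (10) obtained with $x'=x$.

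Fix a coloring $y$. Call a period of window $i$ *good* if its offset $v_i$ has the form (11) and its two values have different colors, where $x_j$ and $x_j'$ are both colored by $y_j$. We obtain the following fact.

> (∗) No schedule has $c_1=c_T=\emptyset$ and, for each $i$, event $i$ in a good period of window $i$.

Indeed, such a schedule would have $\Lambda=0$. This would give $x=x'$ and $f(x,y)=0$, which is impossible.

Since $T\le29m^2$, the hypothesis gives $s+1<\delta^7m^3/96^4$. We now treat the two kinds of objective.

**Case 1: rewards.** Let $r^y$ give reward 1 to the arcs with head $\emptyset$ in periods 1 and $T$, and to event $i$ in each good period of window $i$. An event occurs at most once in its window, so by (∗) every schedule earns at most 4. Also, $r^y\cdot z^x=5-f(x,y)$.

If the ratio were at most $(5-\delta)/4$, then $\ell_y(z)=5-\delta-r^y\cdot z$ would be nonnegative on $\mathcal R$ for every $y$. This contradicts Lemma 1.

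**Case 2: costs.** Let $d^y$ give cost 1 to arc $a$ in period $t$ in two situations: no schedule $z^x$ uses $a$ in period $t$, or $a$ performs event $i$ in a period of window $i$ that is not good. All other costs are zero. Then $d^y\cdot z^x=f(x,y)$.

A schedule of cost zero agrees with the schedules $z^x$ in every period in which they all use the same arc. It therefore has $c_1=c_T=\emptyset$. In periods $h/2+2$, $3h/2+2$, $5h/2+2$, and $7h/2+2$, it uses the self-loops at $\{2\}$, $\{1,2\}$, $\{1\}$, and $\{1,n\}$, respectively. So event $i$ occurs in window $i$, and it does so in a good period because the cost is zero. This contradicts (∗), and hence $\mathrm C_{\rm MILP}\ge1$.

If the relative gap were at most $1-\delta$ for every $y$, then each $\ell_y(z)=d^y\cdot z-\delta$ would be nonnegative on $\mathcal R$. This again contradicts Lemma 1. □

**Remark 2.** Ramping is essential to Proposition 5. If we raise all ramping limits to $H$ and keep the other data, the unit becomes fast-ramping. Proposition 2 with $w=8$ then describes $\operatorname{conv}(\mathcal Z)$ exactly with $O(T)$ inequalities for fixed $n$.

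## 4 Conclusions

We studied how far the strengthening in [9] can be continued at linear size. On uniform instances, the ratio can be brought down to $1+\varepsilon$. For $n\ge4$ and small $\varepsilon$, the worst-case price is $2^{\Theta(n/\varepsilon)}$ inequalities per period. With binding ramping limits, there are units with two CTs and one ST on which every relaxation of size $o(T^{3/2})$ has ratio at least $5/4-o(1)$ and worst-case relative gap at least $1-o(1)$.

These results are asymptotic and use adversarial objectives, so they are consistent with the small gaps observed in [9]. The instances in Proposition 4 have minimum times exponential in $n/\varepsilon$, and the ramping limits in Proposition 5 are tuned to the grid. We have not determined the growth of $S_3(\varepsilon)$, nor whether the constants $5/4$ and $3/2$ in Proposition 5 are best possible.

## Appendix A Proof of Lemma 1

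We test a nonnegative factorization against a signed density, as in [5, 14], and split each factor into well-spread parts, as in [11, 13].

We use the bounded differences inequality [15] in its exponential form. Let $F$ be a function of independent random variables, and suppose that changing the $j$-th variable changes $F$ by at most $\Delta_j$. Then, for all real $\theta$,

$$\mathbb E\,e^{\theta(\mathbb EF-F)}\le \exp\Big(\theta^2\sum_j\Delta_j^2/8\Big).$$

*Proof.* **Factorization.** By Farkas' lemma, on the feasible set of the relaxation, each $\ell_y$ equals a nonnegative constant plus a nonnegative combination of the $s$ slacks. Evaluating at one fixed feasible point above each $z^x$ gives

$$f(x,y)-\delta=\sum_{k=0}^{s}g_k(x)\,u_k(y),\qquad g_k,u_k\ge0.\tag{12}$$

Discard the zero terms and scale the others so that $\max_yu_k(y)=1$. Then $g_k\le3$.

Let $x$ and $y$ be independent and uniform. Write $\sigma_i=y_i(x_i)$, and define

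$$D(x,y)=1-\sigma_1\sigma_2-\sigma_1\sigma_3-\sigma_2\sigma_3=4-2f(x,y).$$

Since $f=3$ with probability $1/4$ and $f=1$ otherwise,

$$|D|=2,\qquad\mathbb Ef=\tfrac32,\qquad\mathbb E[(f-\delta)D]=-\delta.\tag{13}$$

We will show that every term $g(x)u(y)$ of (12) satisfies

$$\mathbb E[guD]\ \ge\ -\frac\delta2\,\mathbb E[gu]-\frac{24\cdot96^3}{\delta^6m^3}.\tag{14}$$

Summing (14) over the terms and using (13) gives

$$\delta\le\frac{3\delta}4+(s+1)\frac{24\cdot96^3}{\delta^6m^3},$$

which is the claim. To prove (14), put $\eta=\mathbb Eu\in(0,1]$ and $K=96\,\delta^{-2}\ln(e/\eta)$.

**Decomposition of $g$.** Regard $g$ as a measure on $X$. While its remaining mass $G$ exceeds $3K^3$, choose a maximal set $I\subseteq\{1,2,3\}$ for which some assignment to the coordinates in $I$ has mass at least $K^{-|I|}G$. The empty set qualifies. The full set does not, because $g\le3$.

Remove all the mass on that assignment, and let $\nu$ be the removed part, normalized to a probability distribution. By the maximality of $I$,

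$$\nu(x_i=v)<1/K\qquad\text{for all } i\notin I\text{ and all } v.\tag{15}$$

Each step shrinks the support, so the process ends. Thus $g=g^*+\sum_j\mu_j\nu_j$, where $g^*\ge0$ has mass at most $3K^3$, the weights $\mu_j$ are positive, and each $\nu_j$ satisfies (15) for some $I$ with $|I|\le2$.

**Contribution of one part.** For such a distribution $\nu$, let $F(y)=\sum_x\nu(x)D(x,y)$. Condition on the maps $y_i$ with $i\in I$. For each $x$, the conditional mean of $D$ is $1$ if $|I|\le1$, and it is $1-\sigma_i\sigma_j\ge0$ if $I=\{i,j\}$. So $F$ has nonnegative conditional mean.

For $i\notin I$, changing the single value $y_i(v)$ changes $F$ by at most $4\nu(x_i=v)$. By (15), the squares of these bounds sum to at most $48/K$. Hence $\mathbb E\,e^{-\theta F}\le e^{6\theta^2/K}$ for $\theta>0$. Jensen's inequality for the density $u/\eta$, together with $u\le1$, gives

$$\exp\left(-\theta\,\frac{\mathbb E[uF]}{\eta}\right)\le\frac{\mathbb E[ue^{-\theta F}]}{\eta}\le\frac{e^{6\theta^2/K}}{\eta}.$$

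Taking $\theta=\delta K/24$, we obtain

$$-\frac{\mathbb E[uF]}{\eta}\le\frac\delta4+\frac{24\ln(1/\eta)}{\delta K}\le\frac\delta2.$$

**Summation.** Since $\sum_j\mu_j\le m^3\,\mathbb Eg$, the parts $\mu_j\nu_j$ together contribute at least $-\frac\delta2\,\eta\,\mathbb Eg=-\frac\delta2\,\mathbb E[gu]$ to $\mathbb E[guD]$. The remainder $g^*$ contributes at least $-6\eta K^3/m^3$.

Finally, $\eta\ln^3(e/\eta)\le27/e^2<4$ on $(0,1]$, so $6\eta K^3\le24\cdot96^3\,\delta^{-6}$. This proves (14). □
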